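# Posterior Sampling with Lookahead for Stochastic Rising Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *stochastic rising rested bandit* (SRRB), the expected reward of an arm grows with its number of pulls. Known guarantees, including those for *Thompson sampling* (TS), are tied to particular families of learning curves. We ask whether posterior sampling can instead compete with the Bayes-optimal regret $\mathrm{OPT}$ for every prior. With $K$ arms and horizon $T$, algorithms that sample only from the posterior of the observed data, as TS does, can guarantee regret of order $\sqrt{KT\cdot\mathrm{OPT}}$ and no better, even for independent arms. Sampling on simulated data removes this barrier. With polynomially many samples, our algorithm approximates $\mathrm{OPT}$ within a factor $1+\epsilon$ for fixed $K$. For arbitrary $K$, it has regret $O(K^{1+\epsilon})\,\mathrm{OPT}+\widetilde O(\sqrt{KT})$, and a factor $\Omega(K/\log T)$ is necessary. The main tool is a compression lemma: at a loss of order $K$, any SRRB algorithm can be reduced to $O(\log T)$ choices of an arm. We also obtain polynomial-time, nearly minimax algorithms for parametric families of curves when $K$ is fixed.

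## 1 Introduction

In a *rested* bandit, an arm changes only when it is pulled. SRRBs [12, 15] are the case in which it improves, as a candidate model does when it receives more training.

Existing algorithms are each matched to one kind of learning curve. Metelli et al. [15] treat concave curves, and Amichay and Mansour [2] treat linear ones. Fiandri et al. [7] add forced exploration and a sliding window to TS [22]. Their bounds depend on the number $\sigma$ of pulls that the best arm needs to overtake the others, and are incomparable with those of [15]. They ask how TS should be modified for SRRBs and what is needed for sublinear regret.

We study these questions against the best possible algorithm. Knowledge of the curves is expressed by an arbitrary prior, and $\mathrm{OPT}$ is the smallest Bayesian regret attainable under it. The learner is given what TS itself requires: a procedure that samples from the posterior. Direct dynamic programming has exponentially many states in $T$, even for two Bernoulli arms, because the order of the rewards matters.

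The table summarizes the results. Section 6 gives the parameter ranges.

| Posterior samples | Arms | Regret attained | Lower bound |
|---|---|---|---|
| On observed data only | any $K$ | $O(\sqrt{KT\cdot\mathrm{OPT}})$ | $\Omega(\sqrt{KT\cdot\mathrm{OPT}})$ |
| $\mathrm{poly}(T)$, also on simulated data | fixed $K$ | $(1+\epsilon)\mathrm{OPT}+1/T$ | $\mathrm{OPT}$ |
| $\mathrm{poly}(T)$, also on simulated data | any $K$ | $6K^{1+\epsilon}\mathrm{OPT}+\widetilde O(\sqrt{KT})$ | $\Omega(K/\log T)\,\mathrm{OPT}$ |

**Original Contributions.**

- In Section 4, we define `LA-PS` (Lookahead Posterior Sampling). It consults the posterior in few rounds and otherwise follows a rule that does not depend on the prior.
- In Section 5, we prove that this rule can imitate any algorithm on every instance, using a number of decisions that need not grow with $K$ (Lemma 5.2).
- In Section 6.1, we bound the regret of `LA-PS` for every prior, without concavity or independence of the arms (Theorem 6.1). We then derive frequentist guarantees (Theorem 6.3).
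- In Section 6.2, we determine the best guarantee available without lookahead (Theorem 6.5). We also show that our trade-off between samples and regret is optimal up to logarithmic factors (Theorem 6.6).

All proofs are in Appendix A.

## 2 Related Literature

**Rising Bandits.** Heidari et al. [12] showed that a constant policy is optimal when the curves are known. Upper and lower bounds for specific classes appear in [2, 6, 7, 15]. Amichay and Mansour [2] point out that splitting the pulls between two identical arms can cause linear regret. Priors on learning curves are used in practice in freeze-thaw optimization [20]. We know of no earlier efficient algorithm whose regret in SRRBs is comparable with the optimum for a general prior.

**TS and the Bayes-Optimal Policy.** The closest result is due to Sellke and Valiant [17], who settle a conjecture of Guha and Munagala [11]. For independent rested arms, TS pulls suboptimal arms at most twice as often as any policy, in expectation. Theorem 6.5 shows that no such comparison holds for the regret of SRRBs, whether for TS or for any other use of its samples. Constant-factor approximations of the Bayes-optimal *reward* are known for independent arms [10], but they allow linear regret.

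**Planning and Batching.** Sparse sampling [14] and its Bayesian version [23] have a cost exponential in the horizon. Our planner is an instance of multilevel Monte Carlo [9], which was applied to Bellman equations and nested expectations in [4, 21]. We claim no novelty for that technique. Our compression uses geometric blocks of pulls [3, 16] and the simulation of an algorithm from stored rewards [13]. It tracks empirical deficits, as regret balancing does [1]. The new step is to share these budgets among the arms, which makes the number of decisions independent of $K$.

## 3 Problem Formulation

Let $2\le K\le T$ and $[K]=\{1,\dots,K\}$. An instance is a family of expected rewards $\boldsymbol\mu=(\mu_i(n))_{i\in[K],n\in[T]}$. The realized rewards form a table $X=(X_i(n))$, and the $n$-th pull of arm $i$ reveals $X_i(n)$. The following assumption holds throughout.

**Assumption 3.1 (Non-Decreasing).** For every arm $i$, $0\le\mu_i(1)\le\dots\le\mu_i(T)\le1$.

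Let $F_i(n)=\sum_{l\le n}\mu_i(l)$, interpolated linearly on $[0,T]$. Let $\bar\mu_i(n)=F_i(n)/n$ and $\mu^\star=\max_i\bar\mu_i(T)$.

**Regret.** If the final pull counts are $N=(N_1,\dots,N_K)$, the regret is
$$\mathrm{reg}(N)=T\mu^\star-\sum_iF_i(N_i)=\sum_ih_i(N_i),\qquad h_i(n):=n\mu^\star-F_i(n).$$
Its expectation under algorithm $\mathfrak A$ is $R_{\boldsymbol\mu}(\mathfrak A)$, the regret studied in [7, 15].

**Priors.** A prior $P$ is any joint law of $(\boldsymbol\mu,X)$. We set
$$\mathrm{BR}(\mathfrak A)=\mathbb E_P[\mathrm{reg}(N)],\qquad \mathrm{OPT}=\inf_{\mathfrak B}\mathrm{BR}(\mathfrak B).$$
The infimum is over all algorithms, which may know $P$ and compute without limit. We use the next assumption only where stated.

**Assumption 3.2 (Subgaussian Rewards).** Given $\boldsymbol\mu$, the variables $X_i(n)-\mu_i(n)$ are independent, centered and $\lambda^2$-subgaussian, for a known $\lambda\ge0$.

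Bernoulli rewards have $\lambda=1/2$, and noise-free rewards have $\lambda=0$.

**Access to the Prior.** A *sampler* takes some entries of the table, with their values, and returns a fresh draw of $(\boldsymbol\mu,X)$ from $P$ conditioned on those values. An algorithm has *budget* $Q\ge1$ if it accesses $P$ only through at most $Q$ calls to the sampler.

- It is **on-path** if each call conditions on a subset of the rewards really observed.
- It is a **lookahead** algorithm if a call may instead condition on entries of one table returned by an earlier call.

On-path algorithms include TS under the true prior, with or without forced exploration or a sliding window. They also include every rule based on sampled posterior means or quantiles. Running times count arithmetic operations and elementary random draws.

## 4 Algorithms

`LA-PS` has two parts. A *skeleton* makes most pulls on its own, and a *controller* names an arm whenever the skeleton stops.

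The skeleton has parameters $\rho>1$ and $r\in[K]$. Let $N_i$ be the current count of arm $i$, and let $S_i(n)=\sum_{l\le n}X_i(l)$. Set $w=\lambda\sqrt{2\log(2KT^2)}$ if $r<K$, and $w=0$ if $r=K$. The *level* $a$ and the *deficit* $D_i$ are
$$a=\max\Big(\{0\}\cup\Big\{\tfrac{S_i(n)-w\sqrt n}{n}:i\in[K],\ 1\le n\le N_i\Big\}\Big),\qquad D_i=\min\big\{T,\ N_ia-S_i(N_i)-w\sqrt{N_i}\big\}.$$
Each arm has a *count mark* $c_i$ and a *deficit mark* $d_i$. Let $\bar c$ be the $(r+1)$-th largest of $c_1,\dots,c_K,1/\rho$, and define $\bar d$ likewise. Arm $i$ is *free* if at least one of the following holds:

- **(F1)** $N_i+1<\rho c_i$;
- **(F2)** $N_i+1<\rho\bar c$ and $D_i<\rho\max\{d_i,\bar d\}$.

> **Algorithm 1: Skeleton$(\rho,r)$.** Set all marks to $1/\rho$. In each round:
> 1. If some arm is free, pull the least-pulled free arm, breaking ties by index.
> 2. Otherwise the round is a *decision*. The controller names an arm $j$. Set $c_j\leftarrow N_j+1$ and $d_j\leftarrow\max\{d_j,D_j\}$, then pull $j$.

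Lemma 5.2 shows that the number of decisions is at most
$$H:=\big\lfloor 2(r+1)(1+\log_\rho T)\big\rfloor .$$

The controller plans by simulation. A nonterminal *state* $x$ is the history at a decision. The procedure $\mathrm{Step}(x,j)$ calls the sampler once on $x$, names $j$, and runs the skeleton on the returned table. If it reaches another decision, it outputs the extended history and discards the rest of the sample. If it completes round $T$, it outputs a *terminal* state whose loss is $\mathrm{reg}(N)/T$ under the sampled instance.

> **Algorithm 2: `LA-PS`$(\rho,r,\delta)$.** Define $\mathrm{Est}(x,n)$ recursively, with fresh randomness in each call:
> 1. If $n=0$, return $0$. Otherwise, if $x$ is terminal, return its loss.
> 2. Let $L=n+\lceil\log_4(19K)\rceil$. For $j\in[K]$, $l\in[L]$ and $u\in[8^{L-l}]$, draw $x_{jlu}=\mathrm{Step}(x,j)$.
> 3. Compute $\hat q_j=\sum_{l=1}^L8^{l-L}\sum_u\big(\mathrm{Est}(x_{jlu},l)-\mathrm{Est}(x_{jlu},l-1)\big)$ and return $\min_j\hat q_j$.
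>
> Run Algorithm 1. At a decision with history $x$, execute $\mathrm{Est}(x,\lceil\log_2(2HT/\delta)\rceil)$ and name an arm minimizing $\hat q_j$.

## 5 Challenges and New Technical Tools

Counting suboptimal pulls, as in [7, 17], can badly misjudge the regret. Take two noise-free arms that pay $0$ for $T/2$ pulls and then pay constants drawn independently and uniformly from $[1-1/T,1]$. Playing one fixed arm makes $T/2$ suboptimal pulls on average, yet has regret at most $1/2$. TS tosses a fair coin until one arm passes $T/2$ pulls, and has regret $T/2-O(\sqrt T)$.

The reason is that $h_i$ is not monotone: the cost of investing in an arm is recovered only if the learner stays with it. We use concavity in place of monotonicity.

**Lemma 5.1 (Concavity of the Regret).** *Each $h_i$ is concave, nonnegative and $1$-Lipschitz on $[0,T]$. For $n,m\in[0,T]$, $\rho\ge1$, and final count vectors $N,M$:*

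- *(a) $h_i(n)\le\frac nm h_i(m)$ if $0<m\le n$;*
- *(b) $h_i(n)\le\frac{T-n}{T-m}h_i(m)$ if $n\le m<T$;*
- *(c) $h_i(n)\le2\rho\,h_i(m)$ if $m\le T/2$ and $n\le\rho m$;*
- *(d) $\mathrm{reg}(N)\le\rho\,\mathrm{reg}(M)$ if $N_i\le\rho M_i$ for all $i$;*
- *(e) $\mathrm{reg}(N)\le h_j(T)+T-N_j$ for every $j$.*

Our main tool shows that the skeleton can imitate any algorithm. Define the event
$$\mathcal E=\{|S_i(n)-F_i(n)|\le w\sqrt n\ \text{ for all }i\in[K],\ n\in[T]\}.$$

**Lemma 5.2 (Compression).** *Under any controller, Algorithm 1 makes at most $H$ decisions. For every algorithm $\mathfrak B$ there is a controller, independent of the instance, with the following property. Run the skeleton and $\mathfrak B$ on the same table with the same random seed, and let $N$ and $M$ be their final counts.*

- *If $r=K$, then $\mathrm{reg}(N)\le\rho\,\mathrm{reg}(M)$.*
- *If $r<K$ and $\mathcal E$ holds, then $\mathrm{reg}(N)\le\frac{6\rho K}{r}\mathrm{reg}(M)+2K+4w\sqrt{KT}$.*

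Each decision certifies that $\mathfrak B$ makes a certain pull. Once $r+1$ arms are certified, $\mathfrak B$ must give up on at least $r$ of them. Rule (F2) lets the other arms incur a comparable cost without a new decision. The count marks limit the pulls taken from the arm that $\mathfrak B$ keeps, and the deficit marks limit the loss from low rewards.

The controller faces a Markov decision problem with transitions $\mathrm{Step}$. Let $V(x)$ be the loss if $x$ is terminal. Otherwise let $q(x,j)=\mathbb E[V(\mathrm{Step}(x,j))]$ and $V(x)=\min_jq(x,j)$.

**Lemma 5.3 (Multilevel Planning).** *Suppose at most $k$ decisions can occur from $x$ onward. Then $\mathrm{Est}(x,n)$ makes at most $K^{18k}16^n$ sampler calls, and $\mathbb E[(\mathrm{Est}(x,n)-V(x))^2]\le4^{-n}$. If $x$ is nonterminal and $n\ge1$, then also $\mathbb E[\max_j(\hat q_j-q(x,j))^2]\le4^{-n}$.*

Each additional decision multiplies the cost by a power of $K$, whatever the accuracy. Thus $O(\log_KT)$ decisions can be planned in polynomial time.

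## 6 Regret Analysis

### 6.1 Regret Upper Bounds of `LA-PS`

Define
$$(\alpha,\beta)=\begin{cases}(\rho,\ 0)&\text{if }r=K,\\[2pt] \big(6\rho K/r,\ \ 2K+1+4w\sqrt{KT}\big)&\text{if }r<K.\end{cases}$$

**Theorem 6.1 (`LA-PS` Bound).** *Let $\rho>1$, $r\in[K]$ and $\delta\in(0,1]$. Let $P$ be any prior, satisfying Assumption 3.2 if $r<K$. Then*
$$\mathrm{BR}(\texttt{LA-PS})\le\alpha\,\mathrm{OPT}+\beta+\delta .$$
*The algorithm makes $K^{O(H)}(T/\delta)^4$ sampler calls and $O(KT)$ operations per call.*

**Corollary 6.2 (Explicit Bounds).** *Let $\epsilon\in(0,1]$. Under the assumptions of Theorem 6.1, `LA-PS` attains each of the following:*

- *(i) regret $(1+\epsilon)\mathrm{OPT}+\delta$, with $T^{O(K\log K/\epsilon)}\delta^{-4}$ calls;*
- *(ii) regret $6K^{1+\epsilon}\mathrm{OPT}+O(K+\lambda\sqrt{KT\log T})$, with $T^{O(1/\epsilon)}$ calls;*
- *(iii) regret $(12K/r)\,\mathrm{OPT}+O(K+\lambda\sqrt{KT\log T})$, with $T^{O(r\log K)}$ calls, for any $r<K$.*

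Part (i) makes no assumption on the noise. Averaged over the prior, it matches the algorithms of [2, 7, 15] simultaneously, each with its best tuning, up to the factor $1+\epsilon$ and the additive $\delta$.

A frequentist guarantee follows by computing a suitable prior.

**Theorem 6.3 (Frequentist Bound).** *Let $\mathcal M$ be a finite list of Bernoulli instances, and let $B:\mathcal M\to[0,T]$. Suppose some algorithm has $R_{\boldsymbol\mu}\le B(\boldsymbol\mu)$ on all of $\mathcal M$. Given $\mathcal M$ and $B$, one can draw a prior such that `LA-PS` with this prior satisfies, in expectation over the draw,*
$$R_{\boldsymbol\mu}\le\alpha B(\boldsymbol\mu)+\beta+2\delta\qquad\text{for every }\boldsymbol\mu\in\mathcal M.$$
*The total time is $K^{O(H)}\mathrm{poly}(|\mathcal M|,T,\alpha,1/\delta)$, and no external sampler is needed. If $B$ is constant, its value need not be known.*

**Corollary 6.4 (Minimax Regret).** *Fix $K$ and $\epsilon$, and let rewards be Bernoulli. Suppose each curve is indexed by a parameter in a fixed bounded box. Suppose also that each $\mu_i(n)$ is computable in polynomial time and is $\mathrm{poly}(T)$-Lipschitz in that parameter. If $R^\star$ is the minimax regret of this class, a $\mathrm{poly}(T)$-time algorithm has worst-case regret at most $(1+\epsilon)R^\star+1$.*

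For example, this covers the curves $c(1-e^{-an})$ with $a,c\in(0,1]$ used in the experiments of [7].

### 6.2 Regret Lower Bounds

We first determine what can be achieved without lookahead.

**Theorem 6.5 (On-Path Sampling).** *There is a universal constant $C$ for which the following holds. Let rewards be noise-free and $4\le R\le T/K^3$, or let them be Bernoulli and $C\log^4(QT)\le R\le T/K^3$.*

- *(a) For every on-path algorithm $\mathfrak A$ with budget $Q$, there is a prior with independent arms such that $\mathrm{OPT}\le R$ and $\mathrm{BR}(\mathfrak A)\ge\sqrt{KTR}/3000$.*
- *(b) Pull each arm $\Gamma$ times, where $1\le\Gamma\le T/K$. Draw $KT^2$ posterior samples and commit to the arm with the largest average sampled $F_j(T)$. For every prior, $\mathrm{BR}\le K\Gamma+T\cdot\mathrm{OPT}/\Gamma$. If $\mathrm{OPT}\le R$, the choice $\Gamma=\lceil\sqrt{TR/K}\rceil$ gives $\mathrm{BR}\le3\sqrt{KTR}$.*

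For fixed $K$, forced exploration followed by commitment therefore gives sublinear Bayesian regret whenever any algorithm does. It does not give the right rate, and no on-path modification of TS with a polynomial budget does. When $\mathrm{OPT}\le T^\gamma$ with $0<\gamma<1$, the best such guarantee is $\Theta(T^{(1+\gamma)/2})$, whereas `LA-PS` attains $(1+\epsilon)T^\gamma+1$.

The last result shows that the dependence on $K$ in Corollary 6.2 is needed.

**Theorem 6.6 (Lookahead Lower Bound).** *Let $T\ge4K$ and $m=\lceil\log_2(4Q)\rceil\le K$. For every lookahead algorithm $\mathfrak A$ with budget $Q$, there is a noise-free prior with*
$$\mathrm{OPT}\le\frac{mT}{2K}\qquad\text{and}\qquad\mathrm{BR}(\mathfrak A)\ge\frac{T}{300}.$$

The ratio to $\mathrm{OPT}$ is thus $\Omega(K/\log Q)$, even if an additive $o(T)$ is allowed. Corollary 6.2(iii) matches this up to a factor $O(\log K\log T)$. In particular, a constant ratio requires $2^{\Omega(K)}$ calls, and the exponent of $K$ in Corollary 6.2(ii) cannot be reduced below $1$.

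## 7 Conclusions

In SRRBs, sampling from the current posterior suffices for sublinear regret but loses a square root in the rate. Sampling on simulated data recovers the optimal regret, up to a factor that we determined within logarithmic terms.

The polynomial running times have large exponents, and we assumed an exact sampler, so a practical version of `LA-PS` remains to be designed. We do not know whether the additive noise term is necessary when $r<K$. The prior in Theorem 6.6 has dependent arms, and a better ratio may be possible for independent ones.

## References

1. Y. Abbasi-Yadkori, A. Pacchiano, M. Phan. Regret balancing for bandit and RL model selection. arXiv:2006.05491, 2020.
2. O. Amichay, Y. Mansour. Rising rested MAB with linear drift. arXiv:2501.04403, 2025.
3. P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
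4. C. Beck, A. Jentzen, K. Kleinberg, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv preprint, 2023.
5. N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
6. M. Fiandri, A. M. Metelli, F. Trovò. Rising rested bandits: lower bounds and efficient algorithms. arXiv:2411.14446, 2024.
7. M. Fiandri, A. M. Metelli, F. Trovò. Thompson sampling-like algorithms for stochastic rising bandits. arXiv:2505.12092, 2025.
8. Y. Freund, R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.
9. M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
10. S. Guha, K. Munagala. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525, 2013.
11. S. Guha, K. Munagala. Stochastic regret minimization via Thompson sampling. *COLT*, 2014.
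12. H. Heidari, M. Kearns, A. Roth. Tight policy regret bounds for improving and decaying bandits. *IJCAI*, 2016.
13. P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.
14. M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
15. A. M. Metelli, F. Trovò, M. Pirola, M. Restelli. Stochastic rising bandits. *ICML*, 2022.
16. V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.
17. M. Sellke, G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.
18. A. Shamir. How to share a secret. *Communications of the ACM*, 1979.
19. Z. Svitkina, L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 2011.
20. K. Swersky, J. Snoek, R. Adams. Freeze-thaw Bayesian optimization. arXiv:1406.3896, 2014.
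21. Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.
22. W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.
23. T. Wang, D. Lizotte, M. Bowling, D. Schuurmans. Bayesian sparse sampling for on-line reward optimization. *ICML*, 2005.

## A Proofs and Derivations

### A.1 Proofs of Section 5

**Proof of Lemma 5.1.** By Assumption 3.1, $F_i$ is convex. Hence $h_i$ is concave, with slopes in $[-1,1]$. It is nonnegative because $h_i(0)=0$ and $h_i(T)\ge0$.

For (a), write $m$ as a convex combination of $0$ and $n$. For (b), write it as a convex combination of $n$ and $T$. Part (c) follows from (b) if $n\le m$, and from (a) otherwise.

Part (d) is trivial for $\rho=1$. For $\rho>1$, the vector $N'=(\rho M-N)/(\rho-1)$ is nonnegative and sums to $T$. Moreover, $M=\rho^{-1}N+(1-\rho^{-1})N'$. Since $\mathrm{reg}$ is concave and nonnegative, $\mathrm{reg}(M)\ge\rho^{-1}\mathrm{reg}(N)$.

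Part (e) follows from $\sum_iF_i(N_i)\ge F_j(N_j)\ge F_j(T)-(T-N_j)$. ∎

**Proof of Lemma 5.2.**

*Step 1: the number of decisions.* A named arm $j$ is not free. Since (F1) fails, its count mark increases. Thus all marks are non-decreasing and lie in $[1/\rho,T]$. Since (F2) also fails, before the update we have
$$N_j+1\ge\rho\max\{c_j,\bar c\}\qquad\text{or}\qquad D_j\ge\rho\max\{d_j,\bar d\}.$$
In the first case, the product of the $r+1$ largest entries of $(c_1,\dots,c_K,1/\rho)$ grows by a factor of at least $\rho$. Indeed, the new mark can replace the old $c_j$ if that was among these entries, and can replace $\bar c$ otherwise. In the second case, the same holds for the deficit marks. Both products stay in $[\rho^{-(r+1)},T^{r+1}]$, so there are at most $H$ decisions.

*Step 2: the controller.* Fix the seed of $\mathfrak B$. At a decision, replay $\mathfrak B$ from its first round on the revealed entries until it requests an unrevealed one. Name that arm $j$. Such a request occurs because fewer than $T$ entries are revealed.

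The requested entry is $X_j(N_j+1)$, so $N_j+1\le M_j$. Consequently, from the first time an arm $k$ is named and pulled,
$$1\le c_k\le\min\{N_k,M_k\}.\tag{1}$$
An arm with $c_k>1/\rho$ has been named. Therefore, if the last pull of arm $i$ is a decision or satisfies (F1), its final count satisfies
$$N_i\le\rho M_i.\tag{2}$$
This also holds if $i$ is never pulled.

If $r=K$, then $\bar c=1/\rho$ and (F2) never holds. So (2) holds for all arms, and Lemma 5.1(d) proves the first claim.

Now let $r<K$ and assume $\mathcal E$. Put $G=\mathrm{reg}(M)$ and choose $J\in\arg\max_iM_i$. Then $M_k\le T/2$ for every $k\ne J$. We use the following consequence of $G=\sum_kh_k(M_k)$:

(∗) Any set of $r+1$ arms contains an arm $k\ne J$ with $h_k(M_k)\le G/r$.

*Step 3: the deficit marks.* On $\mathcal E$, at all times $a\le\mu^\star$ and
$$a\ge\bar\mu_k(n)-2w/\sqrt n\qquad(1\le n\le N_k),\tag{3}$$
$$N_ka-F_k(N_k)-2w\sqrt{N_k}\ \le\ D_k\ \le\ N_ka-F_k(N_k)\ \le\ h_k(N_k).\tag{4}$$
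The truncation in $D_k$ is inactive, since $h_k\le T$.

The mark $d_k$ is either $1/\rho$ or a value of $D_k$ recorded when $N_k<M_k$. For $k\ne J$, (4) and Lemma 5.1(b) give $d_k\le\max\{1/\rho,2h_k(M_k)\}$. Applying (∗) to the $r+1$ arms with the largest deficit marks gives $\bar d\le\max\{1/\rho,2G/r\}$. Hence, at all times and for $i\ne J$,
$$\rho\max\{d_i,\bar d\}\le1+2\rho\,h_i(M_i)+2\rho G/r.\tag{5}$$

*Step 4: arms other than $J$.* We show that the final count of each $i\ne J$ satisfies
$$h_i(N_i)\le2+2\rho\,h_i(M_i)+4\rho G/r+4w\sqrt{N_i}.\tag{6}$$
This is immediate if $N_i\le1$, and it follows from Lemma 5.1(c) if (2) holds.

Otherwise, the last pull of $i$ is made under (F2), when its count is some $n\ge1$. Evaluate all quantities just before that pull. We have $n+1<\rho\bar c$, so the $r+1$ arms with the largest count marks have been named. Choose $k$ among them by (∗). By (1), $n<\rho c_k\le\rho M_k$. We claim that
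$$n(\mu^\star-a)\le2\rho G/r+2w\sqrt n.\tag{7}$$

- If $N_k\ge n$, then (3) gives $n(\mu^\star-a)\le h_k(n)+2w\sqrt n$. Lemma 5.1(c) gives $h_k(n)\le2\rho\,h_k(M_k)\le2\rho G/r$.
- If $N_k<n$, then $k$ is not free, because $i$ is a least-pulled free arm. Arm $k$ meets the first condition of (F2), so it violates the second, and $D_k>0$. By (4) and (1), $a>\bar\mu_k(N_k)\ge\bar\mu_k(c_k)$. Thus
$$n(\mu^\star-a)\le\frac n{c_k}h_k(c_k)\le2\rho\,h_k(M_k)\le2\rho G/r.$$

This proves (7). Next, (4), (F2) and (5) give
$$na-F_i(n)\le1+2\rho\,h_i(M_i)+2\rho G/r+2w\sqrt n.$$
Adding (7) bounds $h_i(n)$. The inequality $h_i(n+1)\le h_i(n)+1$ then gives (6).

*Step 5: arm $J$.* Let $m=T-M_J$. Whenever (F2) holds for some arm, (1) shows that $r+1$ arms have $M_k\ge\bar c$. At least $r$ of them differ from $J$, so $\bar c\le\min\{m/r,M_J\}$.

Together with (2), this bounds the final counts: $N_J\le\rho M_J$, and $N_i\le\rho\max\{M_i,m/r\}$ for $i\ne J$. Summing the latter gives $T-N_J\le2\rho Km/r$.

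If $N_J\ge M_J$, apply Lemma 5.1(a). If $N_J<M_J$, the last inequality forces $m>0$, and we apply Lemma 5.1(b). In both cases,
$$h_J(N_J)\le\frac{2\rho K}{r}h_J(M_J).$$
Add (6) over $i\ne J$ and use $\sum_i\sqrt{N_i}\le\sqrt{KT}$. This gives
$$\mathrm{reg}(N)\le\frac{2\rho K}rG+\frac{4\rho K}rG+2K+4w\sqrt{KT}.\qquad∎$$

**Proof of Lemma 5.3.** We use induction on $k$, for all $n$ at once. The claims hold if $x$ is terminal or $n=0$, since $V\in[0,1]$.

Otherwise, fix $j$. The expectation of $\hat q_j$ telescopes to $\mathbb E[\mathrm{Est}(\mathrm{Step}(x,j),L)]$. By induction, its bias is at most $2^{-L}$.

The two estimates in each difference concern the same state. By induction, a difference at level $l$ therefore has second moment at most $(2^{-l}+2^{1-l})^2=9\cdot4^{-l}$. The differences are independent, so
$$\mathrm{Var}(\hat q_j)\le\sum_{l=1}^L9\cdot4^{-l}\,8^{l-L}\le18\cdot4^{-L}.$$
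Summing over $j$ gives $\mathbb E[\max_j(\hat q_j-q(x,j))^2]\le19K\,4^{-L}\le4^{-n}$. This also bounds the mean squared error of the minimum.

The number of calls is at most
$$K\sum_{l=1}^L8^{L-l}\Big(1+K^{18(k-1)}(16^l+16^{l-1})\Big)\le4K\cdot K^{18(k-1)}16^L.$$
Finally, $16^{L-n}\le(76K)^2$, and $4K(76K)^2\le K^{18}$ for $K\ge2$. ∎

### A.2 Proofs of Section 6.1

**Proof of Theorem 6.1.** The choice of entries to reveal depends only on revealed values and on independent randomness. So, given the real history, $(\boldsymbol\mu,X)$ has the law that the sampler returns on that history. The real states therefore evolve according to $\mathrm{Step}$, and the terminal loss is the real regret divided by $T$.

The first round is a decision, with empty history $x_0$. By backward induction, every controller has Bayesian regret at least $T\,V(x_0)$. Apply this to the controller of Lemma 5.2. If $r<K$, the subgaussian tail bound gives
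$$\mathbb P(\mathcal E^c)\le2KT\cdot\frac1{2KT^2}=\frac1T,$$
and the regret never exceeds $T$. Hence $T\,V(x_0)\le\alpha\,\mathrm{BR}(\mathfrak B)+\beta$ for every $\mathfrak B$.

At a real decision $x$, Lemma 5.3 gives $\mathbb E[\max_j|\hat q_j-q(x,j)|]\le\delta/(2HT)$. The named arm $\hat\jmath$ thus satisfies $\mathbb E[q(x,\hat\jmath)-V(x)]\le\delta/(HT)$. Telescoping over at most $H$ decisions gives $\mathrm{BR}(\texttt{LA-PS})\le T\,V(x_0)+\delta$.

The number of calls is at most $16HK^{18H}(2HT/\delta)^4$. Each is followed by at most $T$ simulated rounds of $O(K)$ operations. ∎

**Proof of Corollary 6.2.** For (i), take $r=K$ and $\rho=1+\epsilon$, so that $H=O(K\log T/\epsilon)$. For (ii), take $r=1$, $\rho=K^\epsilon$ and $\delta=1$, so that $H\le8\log T/(\epsilon\log K)$. For (iii), take $\rho=2$ and $\delta=1$, so that $H=O(r\log T)$. ∎

**Proof of Theorem 6.3.** We solve the game between instance and algorithm by exponential weights [8]. Assume $|\mathcal M|\ge2$, and let $n=\lceil2\alpha^2T^2\delta^{-2}\log|\mathcal M|\rceil$. For $u=1,\dots,n$:

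1. Let $P_u$ be the distribution on $\mathcal M$ given by Lemma B.1, and let $\mathfrak A_u$ be `LA-PS` with prior $P_u$.
2. Simulate $\mathfrak A_u$ once on each $\boldsymbol\mu\in\mathcal M$. Let $g_u(\boldsymbol\mu)$ be the resulting regret minus $\alpha B(\boldsymbol\mu)$.

Each $P_u$ has full support, and Bayes' rule implements its sampler in polynomial time. The gains lie in an interval of length $2\alpha T$, so Lemma B.1 gives
$$\frac1n\sum_ug_u(\boldsymbol\mu)\le\frac1n\sum_u\langle P_u,g_u\rangle+\delta\qquad\text{for every }\boldsymbol\mu\in\mathcal M.$$
Under $P_u$ we have $\mathrm{OPT}\le\langle P_u,B\rangle$. Theorem 6.1 therefore gives $\mathbb E[\langle P_u,g_u\rangle\mid P_u]\le\beta+\delta$. Taking expectations proves the claim for the prior $P_u$ with $u$ uniform on $[n]$. A constant $B$ cancels from the weights. ∎

**Proof of Corollary 6.4.** Suppose two instances differ by at most $\eta$ in each entry. The runs of any algorithm on them can be coupled to agree with probability at least $1-T\eta$. On equal counts, their regrets differ by at most $2T\eta$. Their expected regrets thus differ by at most $3T^2\eta$.

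For $\eta=1/(6T^2)$, a parameter grid gives an $\eta$-net $\mathcal M$ of the class, of polynomial size. Apply Theorem 6.3 with $B\equiv R^\star$, $r=K$, $\rho=1+\epsilon$ and $\delta=1/4$. ∎

### A.3 Proofs of Section 6.2

Both lower bounds use the same curves. Fix integers $1\le\ell\le s\le T/8$, and let $k=\lfloor K/2\rfloor$. Each arm has a *key* and a *quality*, which is good or bad. Its expected reward is:

- $0$ for the first $s$ pulls;
- a non-decreasing sequence in $[0,1/2]$ encoding the key, for the next $\ell$ pulls;
- $1/2$ from then until pull $\lceil T/2\rceil$;
- afterwards, $1$ if the arm is good and $1/2$ if it is bad.

An arm is *open* once it has more than $s$ pulls. The *critical round* is the first round in which the selected pull would either (A) open a $(k+1)$-th arm, or (B) be pull number $\lceil T/2\rceil+1$ of an arm. In case (B), that arm is the *leader*. If neither happens, we count the run as case (B), with leader $1$ and critical round $T+1$. Define
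$$Z=\begin{cases}Ks/24&\text{in case (A)},\\ (T/8)\,\mathbf 1\{\text{the leader is bad and some arm is good}\}&\text{in case (B)}.\end{cases}$$
This variable depends only on the instance and on the selections up to the critical round.

**Lemma A.1.** *Every run satisfies $\mathrm{reg}(N)\ge Z$.*

*Proof.* We have $\mu^\star\ge1/4$. In case (A), at least $k\ge K/3$ arms end with $s\le N_i\le T/2$. By Lemma 5.1(b), each has $h_i(N_i)\ge h_i(s)/2\ge s/8$.

In case (B) with a bad leader, no pull has mean above $1/2$, and the first $s$ rounds have mean $0$. The learner collects at most $(T-s)/2$. A good arm yields at least $(T-s-\ell)/2+\lfloor T/2\rfloor/2$. The difference is at least $T/8$. ∎

**Proof of Theorem 6.5(a).**

*Step 1: parameters.* Keys are strings $z\in\{0,1\}^b$, where
$$b=\big\lceil\log_2\big(144\,T((Q+1)^2+T)\big)\big\rceil.$$
Without noise, one pull encodes the key, so $\ell=1$.

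With Bernoulli rewards, use $b$ blocks of $\lceil8b^2\log(2bT)\rceil$ pulls, where block $u$ has mean $(u-1+z_u)/(2b)$. By Hoeffding's inequality, thresholding the block averages recovers the key with probability at least $1-1/(2T)$. Here $\ell=O(\log^4(QT))$.

In both cases $R\ge4\ell$, for a suitable $C$. Set
$$s=\big\lfloor\sqrt{RT/(24K)}\big\rfloor,\qquad p=Ks/T.$$
Since $4\ell\le R\le T/K^3$, we have $\ell\le s\le T/(4K^2)$ and $2/T\le p\le1/(4K)$.

*Step 2: the priors.* Arms are independent and keys are uniform. Let $W$ be a set of $\min\{2,K-1\}$ arms. An arm outside $W$ is bad with probability $p$, independently of its key. An arm $i\in W$ with key $z$ has quality $\phi_i(z)$, for a fixed function $\phi_i$. Call this prior $P_{W,\phi}$. Call $\phi$ *admissible* if each $\phi_i$ labels at most a fraction $2p$ of the keys as bad.

*Step 3: the optimal regret.* An algorithm that knows $(W,\phi)$ decodes the keys of the arms of $W$ in turn and commits to the first good one. If none is good, it commits to an arm outside $W$. For admissible $\phi$, we apply Lemma 5.1(e) to its final arm $j$:

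- Decoding errors contribute at most $1$.
- At most $4s$ pulls go to other arms, and only if the first arm is bad. This contributes at most $8ps$.
- We have $h_j(T)\le\ell$ unless $j$ is bad and another arm is good. With correct decoding, this event is impossible for $K=2$ and has probability at most $4p^3$ otherwise.

Since $p^3T=p^2Ks\le ps$,
$$\mathrm{OPT}\le1+\ell+8ps+4p^3T\le2\ell+12Ks^2/T\le R.$$

*Step 4: a reference run.* Run $\mathfrak A$ under the prior with $W=\emptyset$. Everything it sees before the critical round is independent of the true qualities. Therefore
$$\mathbb E[Z]\ge\min\{Ks/24,\ p(1-p)T/8\}=Ks/24.$$
Now draw a uniform set $W$ of size $\min\{2,K-1\}$, independently of this run. Let $E$ be the event that no arm of $W$ is opened before the critical round. At most $k$ arms are opened by then. Given the run, $E$ thus has probability at least $1/2$ for $K=2$, and at least $\binom{K-k}2/\binom K2\ge1/6$ for $K\ge3$. Hence $\mathbb E[Z\mathbf 1_E]\ge Ks/144$.

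*Step 5: coupling.* Draw the values $\phi_i(z)$ independently, each bad with probability $p$. We compare the reference run with a run under $P_{W,\phi}$.

An unopened arm has paid only zeros, so every on-path call samples it from its prior. For $i\in W$, use the same $Q+1$ uniform keys in both runs: the true key and one for each call. If these keys are distinct, their labels under $\phi_i$ are independent and bad with probability $p$, exactly as in the reference run. Arms outside $W$ have the same conditional laws in both runs.

We can therefore couple the runs so that, on $E$ and with distinct keys, they have the same instance and the same selections up to the critical round.

Keys collide with probability at most $(Q+1)^22^{-b}$. By Chebyshev's inequality, $\phi$ is inadmissible with probability at most $2/(p2^b)\le T2^{-b}$. These probabilities sum to at most $1/(144T)$. By Lemma A.1,
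$$\mathbb E\big[\mathrm{reg}(N)\,\mathbf 1\{\phi\text{ admissible}\}\big]\ge\frac{Ks-1}{144}\ge\frac{Ks}{288}.$$
So some admissible $(W,\phi)$ has $\mathrm{BR}(\mathfrak A)\ge Ks/288$. The claim follows from $s\ge\sqrt{RT/K}/10$. ∎

**Proof of Theorem 6.5(b).** Let $\mathfrak B$ be any algorithm, with final counts $M$. Let $J$ be the first arm that it pulls $\Gamma$ times, which exists because $K\Gamma\le T$. By Lemma 5.1(a),
$$h_J(T)\le\frac T{M_J}h_J(M_J)\le\frac T\Gamma\,\mathrm{reg}(M).$$
The arm $J$ is determined by the seed of $\mathfrak B$ and the first $\Gamma$ rewards of all arms. Writing $\mathcal F$ for those rewards, we obtain
$$\mathbb E\big[\min_j\mathbb E[h_j(T)\mid\mathcal F]\big]\le T\cdot\mathrm{OPT}/\Gamma.$$
The $KT^2$ samples estimate each $\mathbb E[F_j(T)\mid\mathcal F]$ with variance at most $1/(4K)$. The expected largest error is at most $1/2$, so using the estimates costs at most $1$. Lemma 5.1(e) gives
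$$\mathrm{BR}\le(K-1)\Gamma+1+T\cdot\mathrm{OPT}/\Gamma\le K\Gamma+T\cdot\mathrm{OPT}/\Gamma.$$
The stated choice satisfies $\Gamma\le2\sqrt{TR/K}\le T/K$, which gives the last claim. ∎

**Proof of Theorem 6.6.** We hide a small informative set of arms behind a cardinality threshold, as in oracle lower bounds for submodular problems [19]. The threshold is implemented by secret sharing [18]. Take $\ell=1$ and $s=\lfloor T/(4K)\rfloor$.

*Step 1: the priors.* Fix a set $W$ of $m$ arms, a prime $p>K$ and a large integer $\Xi$. Exactly one arm $\omega$ is good, with $\omega$ uniform on $\{1,2\}$. Given $\omega$, draw independently:

- a uniform polynomial $f$ over $\mathbb F_p$ of degree at most $k$, with $f(0)=\omega$;
- uniform bits $y_1,\dots,y_K$, subject to $\sum_{i\in W}y_i\equiv\omega\pmod2$;
- independent uniform values $\xi_1,\dots,\xi_K\in[\Xi]$.

The key of arm $i$ is $\pi_i(f(i),y_i,\xi_i)$, where $\pi_i$ is a fixed permutation of $\mathbb F_p\times\{0,1\}\times[\Xi]$.

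The keys of a set $U$ determine $\omega$ if $|U|>k$ or $W\subseteq U$. Otherwise they are uniform given $\omega$, and hence independent of it. An algorithm that knows the prior can open the arms of $W$ and commit to $\omega$. By Lemma 5.1(e), $\mathrm{OPT}\le m(s+1)\le mT/(2K)$.

*Step 2: a reference run.* For a sampler call, let $U$ be the set of arms whose keys are conditioned on. Define a reference sampler that does not depend on $W$:

- It keeps the keys of $U$. Every other arm receives a uniform key not used before for that arm.
- It keeps the good arm of the table being conditioned on if $|U|>k$, or if the call conditions on an entry of arm $1$ or $2$ beyond pull $\lceil T/2\rceil$. Otherwise it draws the good arm uniformly from $\{1,2\}$.

Run $\mathfrak A$ with this sampler, on a true table with independent uniform keys and uniform $\omega$. Its view before the critical round is independent of the true $\omega$. Therefore
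$$\mathbb E[Z]\ge\min\{Ks/24,\ T/16\}\ge T/192.$$

*Step 3: coupling.* Fix $W$. Draw the permutations $\pi_i$ independently and uniformly, revealing their values only when needed.

Each resampled key has a fresh value $\xi_i$. Unless this value repeats an earlier one for the same arm, the key is uniform among that arm's unused keys. By Step 1, the sampled good arm follows the reference rule unless the call has $W\subseteq U$ and $|U|\le k$. The two runs, including the true instance, can thus be coupled to agree until a repetition or such a call occurs.

A repetition has probability at most $K(Q+1)^2/\Xi$. Now take $W$ uniform. Given the reference run, a call with $|U|\le k$ has $W\subseteq U$ with probability at most $(k/K)^m\le2^{-m}$. A union bound over the calls gives probability at most $1/4$. By Lemma A.1, the regret averaged over $(W,\pi)$ is at least
$$\frac34\cdot\frac T{192}-\frac{TK(Q+1)^2}{\Xi}.$$
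This exceeds $T/300$ for large $\Xi$, so some fixed $(W,\pi)$ gives the required prior. ∎

## B Auxiliary Lemmas

**Lemma B.1 (Exponential Weights; [5], Theorem 2.2).** *Let $|\mathcal M|\ge2$, and let $g_1,\dots,g_n$ be any functions from $\mathcal M$ to a fixed interval of length $G$. Set $\eta=G^{-1}\sqrt{8\log|\mathcal M|/n}$ and $P_u(\boldsymbol\mu)\propto\exp\big(\eta\sum_{v<u}g_v(\boldsymbol\mu)\big)$. Then*
$$\max_{\boldsymbol\mu\in\mathcal M}\sum_{u=1}^ng_u(\boldsymbol\mu)\le\sum_{u=1}^n\langle P_u,g_u\rangle+G\sqrt{\frac{n\log|\mathcal M|}2}.$$
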